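\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\large\bf Minimax Rates for Both Components of the\\ Functional Partial Linear Model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
We study a scalar response that depends linearly on one random curve and nonparametrically on another. Under the assumptions of Lian (2011), we reduce the term $k_n^2m^{4\alpha+3}$ in his error bound to $k_n^4m^{2\alpha}+m^{\alpha+1}/n$. For small ball probabilities of exponential type, the resulting rates are minimax optimal for both components. For those of fractal type we also find both minimax rates, under one more regularity condition and with the law of the second curve known. The optimal slope estimator then uses different bandwidths in different directions, and we obtain the exact condition under which the nonparametric component does not affect its rate.
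\end{quotation}

\section{Introduction}
A basic property of the partial linear model \cite{engle86} is that its linear coefficient can often be estimated as quickly as if the nonparametric part were known \cite{robinson88,speckman88}. The reason is that the bias is a product of two smoothing errors. Differences between neighbouring observations exploit this directly \cite{yatchew97}. Under low smoothness it pays to use only unusually close pairs, an idea developed for scalar parameters in \cite{robins08,shen20,aronow26}.

Regression on curves brings two further difficulties. Estimating a slope function is an ill-posed problem, whose optimal rate was found by Hall and Horowitz \cite{hall07}. Nonparametric regression on a curve is governed by small ball probabilities. Its rate is polynomial when these are of fractal type and logarithmic when they are of exponential type \cite{ferraty06}.

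Lian \cite{lian11} introduced the model in which both difficulties occur. He obtained rates slower than those for either component alone and conjectured that the optimal rate is out of reach. Later work has largely taken the nonparametric covariate to be Euclidean \cite{zhou12,boente20,guo21}. In particular, Guo, Fan and Zhu \cite{guo21} obtain optimal prediction rates when the functional covariate has conditional mean zero given the other one, which excludes the confounding studied here. For two functional covariates we know of no sharper bound than Lian's, and of no lower bound that reflects their dependence.

This paper gives matching upper and lower bounds for both components and both types of small ball probability. The conjecture turns out to be true in some cases and false in others. The fractal case has a feature that is absent for a scalar coefficient. At any one scale, the conditional mean of the linear covariate can fluctuate strongly in only a few directions. Our estimator learns these directions and reserves its smallest bandwidths for them.

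Section 2 contains the estimators and the theorems. Section 3 compares the rates numerically, and Section 4 discusses what remains open. All proofs are in the Appendix.

\section{Estimation in functional partial linear models}
We observe $n$ independent copies of $(X,T,Y)$, where
\begin{equation}\label{model}
Y=\langle b,X\rangle+g(T)+\epsilon .
\end{equation}
Here $b$, $X$ and $T$ lie in $H=L^2([0,1])$, and $\epsilon$ is centred and independent of $(X,T)$. Put
\[\mu(t)=E(X|T=t),\qquad U=X-\mu(T),\qquad S=E(U\otimes U).\]
Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\psi_1,\psi_2,\ldots$ be the eigenvalues and eigenfunctions of $S$.

Fix $\alpha,\beta>1$, $\gamma\in(0,1]$, a constant $C_0$, and a continuous strictly increasing function $\phi$ from $[0,1]$ onto $[0,1]$. The following conditions are all assumed in \cite{lian11}. We name the constant in order to obtain uniform statements.
\begin{enumerate}
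\item[(A)] $EX=0$, $\int EX^4\le C_0$, $E\epsilon^2\le C_0$, and the support $\mathcal T$ of $T$ is compact with diameter at most $C_0$.
\item[(B)] $|g(t)-g(t')|+\|\mu(t)-\mu(t')\|\le C_0\|t-t'\|^\gamma$ on $\mathcal T$.
\item[(C)] $C_0^{-1}\phi(h)\le P(\|T-t\|<h)\le C_0\phi(h)$ for $t\in\mathcal T$ and $0<h\le1$.
\item[(D)] $S$ is positive definite, $\lambda_j-\lambda_{j+1}\ge C_0^{-1}j^{-\alpha-1}$ and $|\langle b,\psi_j\rangle|\le C_0j^{-\beta}$.
\end{enumerate}
Throughout we write
\[s=2\beta-1,\qquad p=\alpha+2\beta,\qquad h_N=\phi^{-1}(1/N),\qquad \omega(N)=h_N^\gamma .\]
The losses are $\|\hat b-b\|^2$ and $|\hat g(t)-g(t)|^2$ at a given $t\in\mathcal T$. With $m$ principal components and bandwidth $h$, Theorem 2 of \cite{lian11} bounds both by
\begin{equation}\label{lian}
O_p(k_n^2m^{4\alpha+3}+m^{-s}),\qquad k_n=h^\gamma+(n\phi(h))^{-1/2}.
\end{equation}

All our constants $c,C$ and $O_p$ statements are uniform over the class under discussion. We call $R_n$ a \emph{lower bound} if, for some $c>0$,
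\[\liminf_n\ \inf_{\text{estimators}}\ \sup_{P}\ P(\text{loss}\ge cR_n)>0 .\]
It is the \emph{minimax rate} if, in addition, some estimator has loss $O_p(R_n)$. In lower bounds, $C_0$ is a sufficiently large fixed constant.

Our first estimator of $b$ needs no bandwidth. Join each index $i$ to the index of the nearest neighbour of $T_i$, breaking ties by index. Then delete, one at a time, edges whose two ends both have degree at least two. The components of the remaining graph are stars with at least two vertices. For $i$ in a star $G$, with averages $\bar X_G$ and $\bar Y_G$, put
\[(\tilde X_i,\tilde Y_i)=\sqrt{\frac{|G|}{|G|-1}}\,(X_i-\bar X_G,\ Y_i-\bar Y_G).\]
Let $\hat S=n^{-1}\sum_i\tilde X_i\otimes\tilde X_i$ have eigenpairs $(\hat\lambda_j,\hat\psi_j)$, let $\hat\Delta=n^{-1}\sum_i\tilde X_i\tilde Y_i$, and set
\[\hat b=\sum_{j\le m:\ \hat\lambda_j\ge m^{-\alpha}}\hat\lambda_j^{-1}\langle\hat\Delta,\hat\psi_j\rangle\hat\psi_j .\]
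Finally, $\hat g(t)$ is the average of $Y_i-\langle\hat b,X_i\rangle$ over the $i$ with $\|T_i-t\|<h$, and is zero if there are none.

\begin{theorem}\label{th1}
Assume (A)--(D), and put $w_n=E\min_{2\le i\le n}\|T_i-T_1\|^{4\gamma}$. Then $w_n\le Ck_n^4$ for every $h\in(0,1]$, and for $1\le m\le n^{1/(2\alpha)}$,
\[E\|\hat b-b\|^2\le CR_{n,m},\qquad R_{n,m}=w_nm^{2\alpha}+\frac{m^{\alpha+1}}n+m^{-s}.\]
Moreover $|\hat g(t)-g(t)|^2=O_p(k_n^2+R_{n,m})$ if $\phi(h)\ge n^{-2/3}$. When $E(\|X\|\,|\,T)\le C_0$, this holds whenever $n\phi(h)\to\infty$.
\end{theorem}

The restriction on $m$ holds whenever (\ref{lian}) tends to zero. We say that $\phi$ is of \emph{exponential type} if $h_{N^2}\ge ch_N$ for all $N\ge1$. This covers $\phi(h)\asymp\exp(-c_1h^{-c_2})$, for which $\omega(n)\asymp(\log n)^{-\gamma/c_2}$.

\begin{theorem}\label{th2}
Let $\phi$ be of exponential type. Under (A)--(D), the minimax rates are
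\[\omega(n)^{4s/(2\alpha+s)}\ \text{ for }b,\qquad \omega(n)^2+\omega(n)^{4s/(2\alpha+s)}\ \text{ for }g(t).\]
They are attained by $\hat b$ and $\hat g$ with $m=\lfloor\omega(n)^{-4/(2\alpha+s)}\rfloor$ and $h=h_{\sqrt n}$.
\end{theorem}

\begin{remark}\rm
For this type of $\phi$, the rate $n^{-s/p}$ of \cite{hall07} is never attainable, as Lian conjectured. The rate $\omega(n)^2$, which is optimal for $g(t)$ when $b$ is known, remains attainable if and only if $\beta\ge\alpha+1/2$.
\end{remark}

We turn to the \emph{fractal type} $\phi(h)=h^d$, $d>0$, and put
\[\kappa=4\gamma/d,\qquad \nu=(1+\kappa)(p-1)+\alpha .\]
Here $w_n\le Cn^{-\kappa}$. Thus Theorem \ref{th1} already gives the rate $n^{-s/p}$ if $\alpha\le2\beta$ and $\kappa\ge1+(\alpha-1)/p$, so the conjecture fails in general. To obtain the exact rates for every $\kappa$, we let the estimator use the law of $T$ and add one assumption.
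\begin{enumerate}
\item[(E)] $\lambda_j\le C_0j^{-\alpha}$, $E(\|X\|\,|\,T)\le C_0$, and for a fixed $a\ge4$ with $a>\alpha/(\alpha-1)$,
\[\sup_{k\ge1}E\Big(k^{-1}\sum_{j\le k}\langle U,\psi_j\rangle^2/\lambda_j\Big)^a\le C_0 .\]
\end{enumerate}
The last condition holds if the standardized scores have bounded moments of order $2a$. They may be dependent and heteroscedastic.

\begin{theorem}\label{th3}
Let $\phi(h)=h^d$ and let the law of $T$ be known. Under (A)--(E), the minimax rate for $b$ is
\begin{equation}\label{brate}
n^{-s/p}+\begin{cases}
n^{-2\kappa s/\nu},&\kappa<1,\\
(n/\log n)^{-2s/\nu},&\kappa=1,\\
n^{-2\kappa s/(\nu+\kappa-1)},&\kappa>1,
\end{cases}
\end{equation}
and the minimax rate for $g(t)$ is
\begin{equation}\label{grate}
n^{-\kappa/(\kappa+2)}+n^{-s/(p-1)}+n^{-2\kappa s/\nu}.
\end{equation}
In particular, both are lower bounds under (A)--(D) with the law of $T$ unknown.
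\end{theorem}

\begin{remark}\rm
The rate (\ref{brate}) is of order $n^{-s/p}$ exactly when
\[\kappa\ge1-\frac{2-\alpha}{p+1}\ \ (\alpha<2),\qquad \kappa>1\ \ (\alpha=2),\qquad \kappa\ge1+\frac{\alpha-2}{p}\ \ (\alpha>2).\]
The threshold $\gamma=d/4$, familiar for scalar functionals \cite{robins09}, can therefore move in either direction.
\end{remark}

We now construct the estimator for Theorem \ref{th3}. Let $\ell_n=\log n$ if $\kappa=1$ and $\ell_n=1$ otherwise, and put
\begin{equation}\label{m}
m=\Big\lfloor\min\big\{n^{1/p},\ (n/\ell_n)^{2\kappa/(\nu+(\kappa-1)_+)}\big\}\Big\rfloor,\qquad \rho=m^{-\alpha}.
\end{equation}
Let $L$ be the least integer with $4^{Ld}\ge m$. For $0\le l\le L$ define
\[N_l=4^{ld}n^2m^{-p},\qquad \sigma_l^2=N_l/n^2,\qquad \delta_l=\omega(N_l)=N_l^{-\kappa/4}.\]
Lemma \ref{cells} gives nested partitions of $\mathcal T$ whose level $l$ cells have diameter $O(h_{N_l})$ and probability of order $1/N_l$.

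From the first half of the data take four disjoint subsamples with independent Poisson$(n/10)$ sizes. There are enough observations except on an event of exponentially small probability, on which we return zero. For a function $F$ of two observations, let
\[\hat E_l^{(i)}F=\sum_I\frac{P(T\in I)}{\pi(I)}\,F(\text{first two observations of subsample $i$ in }I).\]
The sum is over level $l$ cells that contain at least two such observations, and $\pi(I)$ is the probability of that event. For a pair of observations write $D=(X-X')/\sqrt2$ and $R=(Y-Y')/\sqrt2$.

For $i=1,2$ put $\hat S_i=\hat E^{(i)}_L(D\otimes D)$. Let $\hat P_i$ project onto its eigenfunctions with eigenvalues at least $\rho$. Let $\hat S_i^+$ be its inverse on that space and zero on the complement. Define
\[\tilde b=\hat S_1^+\hat E_L^{(1)}(DR),\qquad J=(\hat S_2^+)^{1/2},\qquad V=\operatorname{range}(J).\]
The third subsample locates the directions in which $\mu$ fluctuates. As operators on $V$, let
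\[\hat G_k=\hat E_k^{(3)}(JD\otimes JD),\qquad \hat B_l=\sum_{k=l}^{L-1}(k-l+1)^2\delta_k^2(\hat G_k-\hat G_{k+1}).\]
Put $r_k=\lfloor m^{\alpha/2}\delta_k^2/\sigma_k\rfloor$. Let $V_l$ be the joint span, over $l\le k<L$, of the $\min(r_k,\dim V)$ leading eigenvectors of $\hat B_k$. Thus $V_L=\{0\}$, and we set $V_{-1}=V$. With $\Pi_l$ the projection onto $V_{l-1}\cap V_l^\perp$, the estimator is
\[\check b=\hat P_2\tilde b+J\sum_{l=0}^L\Pi_l\hat\theta_l,\qquad \hat\theta_l=\hat E_l^{(4)}\{JD(R-\langle\tilde b,D\rangle)\}.\]
Treating leading eigenvectors as the directions exposed to confounding is related in spirit to spectral deconfounding in linear models \cite{cevid20}. Here they determine the bandwidth.

For $g(t)$ one level suffices. Let $\check b^*$ be the same estimator with
\[m=\lfloor\min\{n^{1/(p-1)},n^{2\kappa/\nu}\}\rfloor,\qquad L=0,\qquad N_0=n^2m^{1-p}.\]
We average $Y_i-\langle\check b^*,X_i\rangle$ over the observations in the second half of the data that satisfy $\|T_i-t\|<n^{-1/(2\gamma+d)}$.

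\section{Numerical illustration}
Take $\alpha=\beta=2$ and $\gamma=1$. For $\phi$ of exponential type, the best choice of $m$ and $h$ in (\ref{lian}) gives $\omega(n)^{3/7}$. The minimax rate for both components is its fourth power, $\omega(n)^{12/7}$.

Table \ref{tab} compares the slope rates for $\phi(h)=h^d$. Its entries are computed from the theorems and are not simulation results. At $d=4$ the rate $n^{-1/2}$ of the functional linear model is missed by a logarithmic factor, which no estimator can remove.

\begin{table}[h]
\caption{Rates for the squared error of the slope.\label{tab}}
\medskip\centering
\begin{tabular}{lcccc}\hline
 &$d=3$&$d=4$&$d=8$&$d=16$\\\hline
Bound (\ref{lian})&$n^{-3/35}$&$n^{-1/14}$&$n^{-3/70}$&$n^{-1/42}$\\
Theorem \ref{th1}&$n^{-1/2}$&$n^{-3/7}$&$n^{-3/14}$&$n^{-3/28}$\\
Theorem \ref{th3}&$n^{-1/2}$&$(n/\log n)^{-1/2}$&$n^{-6/19}$&$n^{-2/11}$\\\hline
\end{tabular}
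\end{table}

\section{Conclusion}
For small ball probabilities of exponential type, the minimax rates of both components are now determined under the original assumptions. For fractal type they are determined under (E) with a known law of $T$. If that law is unknown, our bounds for the slope match when $\alpha\le2\beta$ and $\kappa\ge1+(\alpha-1)/p$. We have not determined the rate in the remaining cases.

The lower bounds concern the worst design satisfying (C), and a particular design may be easier. Our tuning parameters also depend on the smoothness indices, so adaptive estimation remains to be studied.

\section*{Appendix}
For operators, $\|\cdot\|$ is the operator norm. We bound it by the Hilbert--Schmidt norm when computing second moments. Note that $s>1$, $p>3$, $p-1=\alpha+s$, and $\lambda_j\ge cj^{-\alpha}$. Also $\mu$ is bounded, by (A) and (B).

\bigskip\noindent\textit{Proof of Theorem \ref{th1}.}
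By (C), the nearest neighbour distance is at least $h$ with probability at most $e^{-cn\phi(h)}$. Hence $w_n\le h^{4\gamma}+Ce^{-cn\phi(h)}\le Ck_n^4$. Integrating this tail bound gives $w_n\le Cn^{-\kappa}$ when $\phi(h)=h^d$.

Let $i^*$ be the centre of the star containing $i$, and let $d_i=\|T_i-T_{i^*}\|$. Distinct edges were generated by distinct vertices, so $E\sum_id_i^{4\gamma}\le nw_n$. We have $\hat S=n^{-1}\sum_{i,k}A_{ik}X_i\otimes X_k$, where $A_{ii}=1$, $A_{ik}=-1/(|G|-1)$ for distinct $i,k$ in a star $G$, and all other entries vanish. The symmetric matrix $A$ has absolute row sums $2$, satisfies $A^2\le2A$, and annihilates vectors that are constant on stars. We may therefore replace $\mu(T_i)$ and $g(T_i)$ by $\mu_i'=\mu(T_i)-\mu(T_{i^*})$ and $g_i'=g(T_i)-g(T_{i^*})$.

For $z=\mu'$ or $z=g'$, (B) gives $E\sum_i\|(Az)_i\|^4\le Cnw_n$. Given all the $T_i$, the $U_i$ are independent and centred. By the Cauchy--Schwarz inequality,
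\begin{align}
E\Big\|\frac1n\sum_iU_i\otimes(Az)_i\Big\|^2&\le\frac{C\sqrt{w_n}}n\le C(w_n+n^{-2}),\label{a1}\\
E\Big\|\frac1n\sum_i\mu_i'\otimes(Az)_i\Big\|^2&\le Cw_n .\label{a2}
\end{align}
Since $\sum_{k\ne i}A_{ik}^2\le1$,
\[E\Big\|\frac1n\sum_{i\ne k}A_{ik}U_i\otimes U_k\Big\|^2\le\frac2{n^2}E\sum_{i\ne k}A_{ik}^2\|U_i\|^2\|U_k\|^2\le\frac Cn .\]
Also $E\|n^{-1}\sum_iU_i\otimes U_i-S\|^2\le C/n$. Thus $\eta=\|\hat S-S\|$ satisfies $E\eta^2\le C(w_n+n^{-1})$.

Let $\rho=m^{-\alpha}$, let $\hat S^+$ invert $\hat S$ on the retained eigenfunctions, and let $\hat Q$ project onto their complement. Then
\[\hat b-b=-\hat Qb+\hat S^+\frac1n\sum_i(U_i+\mu_i')(Ag')_i+\hat S^+\frac1n\sum_i(AX)_i\epsilon_i .\]
By (\ref{a1}) and (\ref{a2}), the middle term has second moment at most $Cm^{2\alpha}(w_n+n^{-2})\le CR_{n,m}$. Since $A^2\le2A$, the last term has conditional second moment at most $C\tr(\hat S^+)/n\le Cm^{\alpha+1}/n$.

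For the first term we use the argument of Davis and Kahan \cite{davis70}. If $x$ is a finite combination of the $\psi_j$, then
\begin{equation}\label{dk}
\hat Qx=\hat S\hat QS^{-1}x-\hat Q(\hat S-S)S^{-1}x .
\end{equation}
Let $P_j$ project onto $\psi_1,\ldots,\psi_j$. As $\|\hat S\hat Q\|\le\lambda_{m+1}+\rho+\eta$, identity (\ref{dk}) gives
\[(\lambda_j-\lambda_{m+1}-\rho)\|\hat QP_j\|\le2\eta .\]
By (D), it follows that $\|\hat QP_j\|\le C\eta j^\alpha$ for $j\le cm$. Splitting $b$ into dyadic blocks of coordinates yields
\[\|\hat Qb\|\le Cm^{-s/2}+C\eta\sum_{k\ge0:\,2^k\le m}2^{k(\alpha-s/2)}\le Cm^{-s/2}+C\eta\,(m^{\alpha-s/2}+\log2m).\]
Since $m^{2\alpha}\le n$, we obtain $E\|\hat Qb\|^2\le CR_{n,m}$.

Finally, let bars denote averages over the ball $\|T_i-t\|<h$. With probability tending to one the ball contains at least $cn\phi(h)$ observations, and
\begin{equation}\label{gdec}
|\hat g(t)-g(t)|\le C_0h^\gamma+|\bar\epsilon|+|\langle\hat b-b,\bar X\rangle|=O_p(k_n)+|\langle\hat b-b,\bar X\rangle| .
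\end{equation}
It remains to show $\|\bar X\|=O_p(1)$. This is immediate if $E(\|X\|\,|\,T)\le C_0$. In general, $E(\|U\|^2\mid\|T-t\|<h)\le C\phi(h)^{-1/2}$, so $\|\bar U\|^2=O_p(n^{-1}\phi(h)^{-3/2})$. This is $O_p(1)$ if $\phi(h)\ge n^{-2/3}$. \hfill$\Box$

\bigskip
The upper bounds in Theorem \ref{th2} follow at once. Iterating $h_{N^2}\ge ch_N$ shows that $1/\omega(n)$, and hence $m$, is at most a power of $\log n$. For $h=h_{\sqrt n}$ we then have $k_n\le C\omega(n)$.

\begin{lemma}\label{cells}
Let $\phi(h)=h^d$, $N_l=4^{ld}N_0$ and $N_0\ge n$, with $n$ large. There are nested partitions of $\mathcal T$, for $0\le l\le L$, whose level $l$ cells have diameter at most $3h_{N_l}$ and probability between $c/N_l$ and $C/N_l$.
\end{lemma}
\textit{Proof.} Take maximal $h_{N_l}$-separated subsets $\mathcal N_l$ of $\mathcal T$. Send each $t$ to its nearest point in $\mathcal N_L$, send that point to its nearest point in $\mathcal N_{L-1}$, and so on, with fixed rules for ties. A level $l$ cell consists of the points sent through a given $z\in\mathcal N_l$. It lies within distance $4h_{N_l}/3$ of $z$. If $\|t-z\|<h_{N_l}/6$, the image of $t$ just before level $l$ is at distance less than $h_{N_l}/2$ from $z$, so it is sent to $z$. Now apply (C) to these two balls. \hfill$\Box$

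\bigskip\noindent\textit{Proof of the upper bounds in Theorem \ref{th3}.}
We may treat the four subsamples as independent Poisson samples. Put
\[v=m^{1-p}=\rho m^{-s},\qquad \tau_l=m^{\alpha/2}\delta_l^2\sigma_l=m^{\alpha/2}N_l^{(1-\kappa)/2}/n .\]
For $\check b$, summing this geometric sequence gives
\[v^{-1}\sum_{l=0}^L\tau_l\le C\ell_n\,m^{(\nu+(\kappa-1)_+)/2}n^{-\kappa}\le C .\]
For $\check b^*$ we have $\tau_0/v=m^{\nu/2}n^{-\kappa}\le1$. In both cases $N_0\ge n$, $\sigma_l^2\ge m^{-p}$ and $\sigma_L^2\asymp v$. Therefore
\begin{equation}\label{scales}
\sum_l\tau_l\le Cv,\qquad \delta_l^2/\rho\le Cm^{1-\beta}\le C,\qquad \delta_L^4/\rho\le Cv .
\end{equation}
Steps 1--4 apply to both estimators.

\medskip\noindent\emph{Step 1: moments.}
Let $\mathcal F_l$ be the $\sigma$-field generated by the level $l$ cell of $T$. Let $E_l$ denote expectation when a cell is drawn with its probability and two observations are drawn independently from it. The summands of $\hat E_lF$ are independent. By Lemma \ref{cells}, $\pi(I)\ge c(n/N_l)^2$, so their weights are at most $C\sigma_l^2$. For Hilbert space valued $F$ this gives
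\begin{equation}\label{var}
E\hat E_lF=E_lF,\qquad E\|\hat E_lF-E_lF\|^2\le C\sigma_l^2E_l\|F\|^2 .
\end{equation}
Moreover $E_l(D\otimes D)=S+\Gamma_l$, where $\Gamma_l=E\Cov(\mu(T)|\mathcal F_l)$ has trace at most $C\delta_l^2$.

As in the analysis of kernel ridge regression \cite{caponnetto07}, we normalize by $\Lambda=(S+\rho)^{1/2}$. Put $Z=\Lambda^{-1}D$. By (E),
\[\|\Lambda^{-1}U\|^2\le C\sum_{k\ge0}2^{-k\alpha}\sum_{j\le2^km}\langle U,\psi_j\rangle^2/\lambda_j ,\]
and the right side has $L^a$ norm at most $Cm$. Put $M=m^{a/(a-1)}$, so that $M\rho$ is a negative power of $m$. Using (\ref{scales}), for unit vectors $z$ we obtain
\begin{equation}\label{mom}
E_l\langle Z,z\rangle^2\le C,\qquad E_l\|Z\|^{2a}\le Cm^a,\qquad E_l\|Z\|^2\langle Z,z\rangle^2\le CM .
\end{equation}
For the last bound, splitting at $\|Z\|^2=M$ gives $CM+Cm^aM^{2-a}\le CM$.

\medskip\noindent\emph{Step 2: spectral truncation.}
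For $i=1,2$ let $\zeta_i=\|\Lambda^{-1}(\hat S_i-S)\Lambda^{-1}\|$ and $\hat Q_i=I-\hat P_i$. By (\ref{scales})--(\ref{mom}),
\[E\zeta_i^2\le C(m^2v+v/\rho)\le Cm^{1-s}\to0 .\]
On $\{\zeta_i\le1/2\}$ we have $\Lambda^2/2\le\hat S_i+\rho\le3\Lambda^2/2$. Consequently
\begin{equation}\label{spec}
\|\Lambda\hat Q_i\|^2\le4\rho,\qquad \|\Lambda(\hat S_i^+)^{1/2}\|\le2,\qquad \operatorname{rank}\hat P_i\le\#\{j:\lambda_j\ge\rho/3\}\le Cm .
\end{equation}
Let $\Omega$ be the supremum of $\|\hat Q_ix\|/\|S^{-1/2}x\|$ over the span of $\{\psi_j:\lambda_j\ge2\rho\}$. Identity (\ref{dk}) holds for $\hat S_i$ and $\hat Q_i$, and gives $\Omega\le\Omega/2+C\zeta_i\sqrt\rho$. The part of $b$ orthogonal to this span has squared norm at most $Cm^{-s}$. Also, since $\alpha,\beta>1$,
\[\sum_{\lambda_j\ge2\rho}\langle b,\psi_j\rangle^2\rho/\lambda_j\le C\sum_jj^{-2\beta}\min\{1,(j/m)^\alpha\}\le\frac Cm\sum_jj^{1-2\beta}\le\frac Cm .\]
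Hence $\|\hat Q_ib\|^2\le C(m^{-s}+\zeta_i^2/m)=O_p(m^{-s})$.

\medskip\noindent\emph{Step 3: the initial estimator.}
Put $e=R-\langle b,D\rangle$ and $u=b-\tilde b$, so that $u=\hat Q_1b-\hat S_1^+\Lambda\hat E_L^{(1)}(Ze)$. Since $E_L(De)=E\Cov(\mu(T),g(T)|\mathcal F_L)$,
\[E\|\hat E^{(1)}_L(Ze)\|^2\le C(\delta_L^4/\rho+m\sigma_L^2)\le Cmv .\]
Thus $\|\Lambda u\|^2=O_p(mv)=o_p(\rho)$ by (\ref{spec}). From now on, condition on a first subsample with $\|\Lambda u\|^2\le\rho$. Then
\begin{equation}\label{u}
\|u\|\le1,\qquad E_l\|Z\|^2\langle D,u\rangle^2\le CM\rho\le C .
\end{equation}

\medskip\noindent\emph{Step 4: reduction to estimating a vector.}
With $\theta=JSu$ and $\hat\theta=\sum_l\Pi_l\hat\theta_l$,
\[\check b-b=-\hat Q_2b-\hat S_2^+(\hat S_2-S)u+J(\hat\theta-\theta).\]
By (\ref{var}) and (\ref{u}), $E\|\Lambda^{-1}(\hat S_2-S)u\|^2\le C(\sigma_L^2+\delta_L^4/\rho)\le Cv$. As $\|J\|^2\le1/\rho$, (\ref{spec}) gives
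\begin{equation}\label{red}
\|\check b-b-J(\hat\theta-\theta)\|^2=O_p(m^{-s}).
\end{equation}
Now condition also on a second subsample with $\zeta_2\le1/2$. The function $f=g+\langle u,\mu\rangle$ is H\"older with constant $C_0$, and $\hat\theta_l$ has mean
\[\theta_l=\theta+E\Cov(J\mu(T),f(T)|\mathcal F_l).\]
Since $JD=J\Lambda Z$ and $R-\langle\tilde b,D\rangle=e+\langle u,D\rangle$, the bounds (\ref{scales})--(\ref{u}) imply
\begin{equation}\label{score}
\|\theta_L-\theta\|^2\le C\delta_L^4/\rho\le Cv,\qquad E\langle\hat\theta_l-\theta_l,z\rangle^2\le C\sigma_l^2\|z\|^2 .
\end{equation}

For $\check b^*$, take $z=J\bar X$, where $\bar X$ comes from the independent second half of the data and $\|\bar X\|=O_p(1)$. Then (\ref{red}) and (\ref{score}) give $\langle\check b^*-b,\bar X\rangle^2=O_p(m^{-s})$. Together with (\ref{gdec}), this proves the upper bound (\ref{grate}). For $\check b$, it remains to show $E\|\hat\theta-\theta\|^2\le Cv$.

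\medskip\noindent\emph{Step 5: locating the bias.}
Let $G_k=E\hat G_k$ and $B_l=E\hat B_l$. Put $\mu_k=E(J\mu(T)|\mathcal F_{k+1})-E(J\mu(T)|\mathcal F_k)$, and define $f_k$ from $f(T)$ in the same way. The law of total covariance gives
\[G_k-G_{k+1}=E(\mu_k\otimes\mu_k),\qquad \theta_k-\theta_{k+1}=E(\mu_kf_k).\]
Here $|f_k|\le C\delta_k$ and $\|\mu_k\|^2\le C\delta_k^2/\rho$. Apply the Cauchy--Schwarz inequality to each expectation and then to the sum over $k\ge l$, using $\sum_jj^{-2}<\infty$. This yields
\begin{equation}\label{B}
\langle\theta_l-\theta_L,z\rangle^2\le C\langle B_lz,z\rangle,\qquad B_l\ge0,\qquad \tr B_l\le C\delta_l^4/\rho .
\end{equation}

We use Theorem 1 of \cite{tropp16}: independent centred symmetric $k\times k$ random matrices $\Xi_i$ satisfy
\[\Big(E\big\|\sum\Xi_i\big\|^2\Big)^{1/2}\le C\sqrt{\log2k}\,\big\|\sum E\Xi_i^2\big\|^{1/2}+C\log(2k)\big(E\max_i\|\Xi_i\|^2\big)^{1/2}\]
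with an absolute constant $C$. For the centred summands of $\hat G_l$, (\ref{mom}) gives $\|\sum E\Xi_i^2\|\le C\sigma_l^2M$ and
\[E\max_i\|\Xi_i\|^2\le\Big(\sum E\|\Xi_i\|^4\Big)^{1/2}\le C\sigma_l^3m^2\le C\sigma_l^2m ,\]
because $m^2\sigma_l^2\le Cm^{3-p}$. Therefore $E\|\hat G_l-G_l\|\le C\sigma_l\sqrt M\log m$. As $L\le C\log m$,
\begin{equation}\label{Bhat}
\sum_{l<L}E\|\hat B_l-B_l\|\le C(\log m)^4\sqrt{M\rho}\,\sum_k\tau_k\le Cv .
\end{equation}

\medskip\noindent\emph{Step 6: combining the levels.}
For $l<L$, a unit vector $z$ in the range of $\Pi_l$ is orthogonal to the $r_l$ leading eigenvectors of $\hat B_l$. By Weyl's inequality and (\ref{B}),
\[\langle B_lz,z\rangle\le\frac{\tr B_l}{r_l+1}+2\|\hat B_l-B_l\|\le C\tau_l+2\|\hat B_l-B_l\| .\]
Hence $E\sum_l\|\Pi_l(\theta_l-\theta_L)\|^2\le Cv$, by (\ref{scales}), (\ref{B}) and (\ref{Bhat}). The projections are independent of the fourth subsample, so (\ref{score}) gives
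\[E\sum_l\|\Pi_l(\hat\theta_l-\theta_l)\|^2\le Cm\sigma_0^2+C\sum_{l=1}^L\sigma_l^2\sum_{k=l-1}^{L-1}r_k\le Cv+C\sum_kr_k\sigma_k^2\le Cv .\]
Here we used $m\sigma_0^2=v$, the geometric growth of $\sigma_l$, and $r_k\sigma_k^2\le\tau_k$. The $\Pi_l$ are mutually orthogonal and sum to the identity on $V$. With the first bound in (\ref{score}), this proves $E\|\hat\theta-\theta\|^2\le Cv$. By (\ref{red}), $\|\check b-b\|^2=O_p(m^{-s})$, which is (\ref{brate}). \hfill$\Box$

\bigskip
The lower bounds use mixtures over independent perturbations of small cells, following \cite{robins09}. We need bounded perturbations that are completely hidden from a single observation, while the error stays independent of the covariates. We obtain them from one step of a reversible birth and death chain.

For an integer $K\ge9$ put $c_k=k(K-k)/K^2$ and $x_k=2k-K-1$. Given a label $k\in\{1,\ldots,K\}$, let
\begin{equation}\label{chain}
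P(W=1|k)=c_k,\qquad P(W=-1|k)=c_{k-1},\qquad P(W=0|k)=1-c_k-c_{k-1}.
\end{equation}
Then $|E(W|k)|\le1/K$, and $\varsigma=K^{-1}\sum_k\Var(W|k)$ tends to $1/3$ as $K\to\infty$. Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

\begin{lemma}\label{hell}
Draw $k$ uniformly. Given $k$, draw $W_1,\ldots,W_j$ independently from (\ref{chain}), and put $Y_i=\pm\vartheta(W_i+x_k)+\epsilon_i$ with independent standard normal errors. Let $P_\pm^j$ be the law of $(W_i,Y_i)_{i\le j}$. If $0<\vartheta K\le1$, then $P^1_+=P^1_-$ and $\mathsf H^2(P_+^j,P_-^j)\le C^j\vartheta^2$.
\end{lemma}
\textit{Proof.} Let $j=1$. Given either $W=1$ or $W=-1$, the variable $W+x_k$ equals $2i-K$ with probability proportional to $c_i$. Given $W=0$, it equals $x_i$ with probability proportional to $1-c_i-c_{i-1}$. Both laws are symmetric because $c_i=c_{K-i}$. Thus $P_+^1=P_-^1$.

For general $j$, deleting $\pm\vartheta W_i$ from every $Y_i$ moves each law by at most $j\vartheta^2/4$ in $\mathsf H^2$, by convexity. The new densities are
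\[f_\pm(w,y)=\varphi(y)\sum_k\pi_w(k)\exp(\pm\vartheta x_k\Sigma-j\vartheta^2x_k^2/2),\]
where $\varphi$ is the standard normal density on $\mathbb R^j$, $\Sigma=\sum_iy_i$ and $\pi_w(k)=K^{-1}\prod_iP(w_i|k)$. The reflection $k\mapsto K+1-k$ changes the sign of $x_k$ and changes $\pi_w(k)$ by at most $j/K^2$. Hence
\[|f_+-f_-|\le(j/K)\varphi(y)\sinh(\vartheta K|\Sigma|)\le j\vartheta\varphi(y)\sinh|\Sigma| .\]
Labels in $[K/3,2K/3]$ give each value of $W$ probability at least $1/9$, so $f_++f_-\ge c^j\varphi(y)$. The claim follows from $\mathsf H^2\le\sum_w\int(f_+-f_-)^2/(f_++f_-)$, the bound $\int\varphi\sinh^2\Sigma\le e^{2j}$, and the triangle inequality. \hfill$\Box$

\bigskip
All lower bounds use standard normal errors and one fixed law of $T$. Let $\chi_0,\chi_1,\ldots$ be independent uniform signs. Take orthonormal functions $e_{\chi_0\cdots\chi_k}$ indexed by finite strings of signs, and put
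\[T=\sum_{k\ge0}\{(h_{2^k}^2-h_{2^{k+1}}^2)/2\}^{1/2}e_{\chi_0\cdots\chi_k},\]
translated so that its support contains the given point $t$. Sequences that first differ at index $k$ give points at distance $h_{2^k}$. The support is therefore compact, and balls of radius $h\le1$ have probability between $\phi(h)/2$ and $\phi(h)$.

For $N=2^k$, an \emph{$N$-cell} is a set on which $\chi_1,\ldots,\chi_k$ are fixed. The sign $\chi_0$ is left free. Given $m$, enumerate the Walsh basis as $(\psi_j^0)$ so that $\psi^0_{m+1},\ldots,\psi^0_{2m}$ are Rademacher functions, and put $S_0=\sum_jj^{-\alpha}\psi^0_j\otimes\psi^0_j$.

We use Assouad's argument \cite{tsybakov09} in the following form. Suppose $b=\sum_B\iota_Bb_B$, with orthogonal $b_B$ and independent uniform signs $\iota_B$, and suppose that changing one sign moves the law of the data by at most $1/2$ in total variation. The sign of $\langle\hat b,b_B\rangle$ then differs from $\iota_B$ with probability at least $1/4$. The sum of $\|b_B\|^2$ over these errors is at most $\min(\|\hat b-b\|^2,\|b\|^2)$ and has mean at least $\|b\|^2/4$. Hence
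\begin{equation}\label{assouad}
P(\|\hat b-b\|^2\ge\|b\|^2/8)\ge1/8 .
\end{equation}

\begin{lemma}\label{blocks}
Let $m\to\infty$. Consider triples of positive integers $(N_i,r_i,q_i)$, with $N_i$ and $r_i$ powers of two, such that
\begin{equation}\label{cond}
cm\le\sum_ir_iq_i\le m,\qquad N_i\ge n^2q_im^{-p}\ge n,\qquad r_i^2q_im^{-p-\alpha}\le C\omega(N_i)^4 .
\end{equation}
Suppose that there is only one triple, or that $\phi(h)=h^d$ and the $N_i$ are distinct. Then $m^{-s}$ is a lower bound for $b$ under (A)--(E).
\end{lemma}
\textit{Proof.} \emph{Construction.} Choose disjoint blocks $B\subset\{m+1,\ldots,2m\}$, with $r_i$ blocks of size $q_i$ for each $i$. Divide the $N_i$-cells equally among these $r_i$ blocks. For a block with triple $(N,r,q)$ and a small constant $c_*>0$, put
\[u_B=q^{-1/2}\sum_{j\in B}\psi_j^0,\qquad K=\lceil(m^{2\beta}/q)^{1/4}\rceil,\qquad \theta_B=c_*\sqrt{qm^{-p}},\qquad \vartheta_B=\theta_B\sqrt{r/\varsigma}.\]
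Then $K\ge m^{s/4}\to\infty$, and (\ref{cond}) gives
\begin{equation}\label{amp}
\vartheta_BK+m^{-\alpha/2}\sqrt r/K\le C(r^2qm^{-p-\alpha})^{1/4}\le C\omega(N)\to0 .
\end{equation}

The prior gives each block a uniform sign $\iota_B$ and each of its cells a uniform label in $\{1,\ldots,K\}$, all independently. If $T$ lies in a cell of $B$ with label $k$, draw $W_B$ from (\ref{chain}) and set
\[Z_B=\chi_0\sqrt{r/\varsigma}\,W_B,\qquad g_B(T)=\chi_0\vartheta_Bx_k .\]
Otherwise set both to zero. The $W_B$ are conditionally independent. Let $X_0$ be an independent centred Gaussian element with covariance $S_0-\sum_B(S_0^{1/2}u_B)^{\otimes2}$. Define
\[X=X_0+\sum_BZ_BS_0^{1/2}u_B,\qquad b=\sum_B\iota_B\theta_BS_0^{-1/2}u_B,\qquad g=\sum_B\iota_Bg_B .\]
We have $\langle b,X_0\rangle=0$ and $\|b\|^2\asymp m^{-s}$. On its cells, block $B$ contributes $\chi_0\iota_B\vartheta_B(W_B+x_k)$ to $Y$.

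\emph{The assumptions.} The factor $\chi_0$ gives $EX=0$. For each $i$ only one block is active at a given $T$, so $\sum_BZ_B^2\le C\sum_ir_i\le Cm$ and $\|X-X_0\|\le C$. Combinations $x$ of Rademacher functions satisfy $\int x^4\le3\|x\|^4$, and $X_0$ has pointwise variance at most $\sum_jj^{-\alpha}$. This proves (A) and the bound on $E(\|X\|\,|\,T)$.

By (\ref{amp}), the blocks of triple $i$ contribute at most $C\omega(N_i)$ to the supremum norms of $g$ and $\mu$. For two points at distance $h_{2^k}$, these contributions agree unless $N_i\ge2^k$. Since $\sum_{N_i\ge2^k}\omega(N_i)\le C\omega(2^k)$, (B) follows.

Next, $S=S_0+\sum_B\xi_B(S_0^{1/2}u_B)^{\otimes2}$, where $\xi_B$ is the average of $\Var(W|k)/\varsigma-1$ over the cells of $B$. There are $N/r\ge m^p/(qr)\ge m^{p-1}$ such cells. By Hoeffding's inequality, $\max_B|\xi_B|\le c_*/m$ outside an event of prior probability at most $2m\exp(-cm^{p-3})\to0$. Suppose this bound holds. Then $\|S-S_0\|\le c_*m^{-\alpha-1}$, and only coordinates $m+1,\ldots,2m$ are affected. For small $c_*$, the eigenvalue conditions in (D) and (E) follow.

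For $j\in B$, the eigenfunction $\psi_j$ lies in the coordinate span of $B$, and all eigenvalues other than $\lambda_j$ are at least $cm^{-\alpha-1}$ away from $j^{-\alpha}$. With a suitable sign,
\[\|\psi_j-\psi_j^0\|\le Cm^{\alpha+1}\|(S-S_0)\psi_j^0\|\le Cq^{-1/2}.\]
The part of $b$ on $B$ has coordinates $O(m^{-\beta})$ and norm $O(q^{1/2}m^{-\beta})$. Thus $|\langle b,\psi_j\rangle|\le Cm^{-\beta}$, which completes (D).

The standardized scores outside $\{m+1,\ldots,2m\}$ are standard normal. Since $S\ge S_0/2$, the sum of squares of the others is at most $Cm$ plus twice a chi-squared variable with at most $m$ degrees of freedom. This completes (E).

\emph{Changing one sign.} Fix $B$. Condition on the $T_i$ and on the signs and labels of the other blocks. Their contributions to the responses are then known functions of the covariates. Subtract them and multiply by $\chi_0$. What depends on $\iota_B$ is a product, over the cells of $B$, of the experiments in Lemma \ref{hell}. A cell contains exactly $j$ observations with probability at most $(n/N)^j/j!$. By subadditivity and convexity of $\mathsf H^2$, the two mixtures satisfy
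\[\mathsf H^2\le\vartheta_B^2\,\frac Nr\sum_{j\ge2}\frac{(Cn/N)^j}{j!}\le C\,\frac{n^2\theta_B^2}N\le Cc_*^2 .\]
For small $c_*$, (\ref{assouad}) applies. Discarding the prior event on which the assumptions may fail costs $o(1)$. \hfill$\Box$

\bigskip\noindent\textit{Proof of the lower bounds in Theorems \ref{th2} and \ref{th3}.}
\emph{The slope.} For Theorem \ref{th2}, use the $m$ in its statement, $r=1$, $q=m$, and the largest power of two $N\le n^2$. As $m$ is at most a power of $\log n$ and $\omega(N)\ge c\,\omega(n)$, (\ref{cond}) holds.

For Theorem \ref{th3}, first use the standard construction of \cite{hall07}. Take $g=0$, take $X$ Gaussian with covariance $S_0$ and independent of $T$, and let
\begin{equation}\label{gauss}
b=c_*m^{-\beta}\sum_{m<j\le2m}\iota_j\psi_j^0 .
\end{equation}
Changing one sign gives Kullback--Leibler divergence at most $2c_*^2nm^{-p}$. With $m=\lceil n^{1/p}\rceil$, (\ref{assouad}) gives the lower bound $n^{-s/p}$.

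It remains to treat the case where the second term attains the minimum in (\ref{m}). Use that $m$, and let $N_i$ be the least power of two not smaller than $n^2q_im^{-p}$. The middle condition in (\ref{cond}) holds because $m^p\le n$. The last condition becomes
\[r_i^2q_i^{1+\kappa}n^{2\kappa}\le Cm^{\nu+1+\kappa}.\]
This and the first condition are satisfied by the following choices.
\begin{itemize}
\item If $\kappa<1$, take one triple with $r=1$ and $q=m$.
\item If $\kappa>1$, take one triple with $q=1$ and $r$ a power of two in $(m/2,m]$.
\item If $\kappa=1$, let $Q$ be the largest power of two not exceeding $m/\log_2(2m)$. Take $q_i=2^i$ and $r_i=Q/2^i$ for $0\le i\le\log_2Q$.
\end{itemize}
Lemma \ref{blocks} now proves (\ref{brate}).

\emph{The nonparametric component.} Take the same Gaussian $X$ and $b=0$. Let $g$ equal $\pm c_*\omega(N)$ on the $N$-cell of $t$ and zero elsewhere. The Kullback--Leibler divergence is $2c_*^2n\omega(N)^2/N$. Taking $N\in(n/2,n]$ shows that $\omega(n)^2$ is a lower bound for every $\phi$. In the fractal case, $N\asymp n^{2/(\kappa+2)}$ gives $n^{-\kappa/(\kappa+2)}$.

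Now suppose that two priors used above have slopes $\pm b_*$, satisfy $|g|\le C\omega(n)$, and give laws of the data within $1/2$ in total variation. Replace $X$ by $X+\chi_0b_*/\|b_*\|$ and $g$ by $g\mp\chi_0\|b_*\|$. This leaves $Y$ and $U$ unchanged and preserves (A)--(E), with a larger $C_0$. It is the same invertible transformation of the data under both priors. If $\|b_*\|\ge2C\omega(n)$, the new values of $g(t)$ have opposite signs and size at least $\|b_*\|/2$. Otherwise $\omega(n)^2\ge c\|b_*\|^2$. In either case $\|b_*\|^2$ is a lower bound for $g(t)$.

Applying this to the single block used for Theorem \ref{th2} completes that theorem. For Theorem \ref{th3}, apply it first to (\ref{gauss}) with all signs equal and $m=\lceil n^{1/(p-1)}\rceil$. The divergence is at most $2c_*^2nm^{1-p}$, so $n^{-s/(p-1)}$ is a lower bound. If $2\kappa/\nu\ge1/(p-1)$, this already dominates the last term of (\ref{grate}). Otherwise apply it to a single block with $r=1$, $q=m=\lfloor n^{2\kappa/\nu}\rfloor$, and $N$ the least power of two not smaller than $n^2m^{1-p}$. These values satisfy (\ref{cond}) and give the lower bound $n^{-2\kappa s/\nu}$. \hfill$\Box$

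\end{document}
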